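\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\xd}{x^\dagger}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\yd}{y_\delta}
\newcommand{\MC}{{\rm MC}}
\newcommand{\NMC}{{\rm NMC}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\scp}[1]{\left\langle #1\right\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The simplified L-curve as error estimator in nonlinear and nonconvex Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simple-L functional of Kindermann and Raik measures the increments of the penalty along the regularization path. They analyzed it for linear problems with quadratic penalty. We show that it remains an error estimator for global minimizers of nonlinear and nonconvex Tikhonov functionals, provided that a two-sided variational source condition and a nonlinear Muckenhoupt noise condition hold. On a sufficiently coarse geometric grid, a growth test for this functional attains the usual error bound of the best a priori parameter choice, up to a constant. It needs neither the noise level nor an additional regularity condition on the solution. The nonlinear noise condition follows from the classical one under a two-sided range condition. The tangential cone condition is not enough: we construct an operator satisfying it for which no heuristic method converges under the classical noise condition. For mildly ill-posed problems in Hilbert spaces and Gaussian noise with bounded, boundedly invertible covariance, a global two-sided stability estimate suffices.
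\end{abstract}

\section{Introduction}

The L-curve method \cite{HaLe} selects a regularization parameter from a plot of the size of the regularized solution against its residual. Kindermann and Raik \cite{KR} discarded the bounded factors in the curvature of this plot and arrived at the \emph{simple-L functional}, which records only how fast the size of the solution changes. For linear Tikhonov regularization they proved that it estimates the error. They also proposed versions for convex penalties, without a convergence theory.

We consider an equation
\begin{equation}\label{main}
F(x)=y
\end{equation}
with a possibly nonlinear operator $F$, a solution $\xd$, and noisy data
\[
\yd=y+e,\qquad \delta=\|e\|.
\]
A parameter choice is called \emph{heuristic} if it does not use $\delta$. By the Bakushinskii veto \cite{Ba}, such a rule can converge only if the noise is restricted.

For linear problems, the established restrictions are the Muckenhoupt-type conditions of \cite{KiNe,Ki}. They are formulated through the singular value decomposition, and the proofs rely on it. Moreover, the optimal rates in \cite{Ki,KR} require, in general, a regularity condition on $\xd$ in addition to the source condition. A geometric growth assumption on the stability error plays a similar role in the average-case analysis of \cite{BaRe}. Some heuristic rules for linear operators and convex penalties are analyzed in \cite{KR2}.

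Less is known for nonlinear operators. The results for rules of Hanke--Raus type in \cite{Jin,ZhJi,Liu}, and recently in \cite{SiSh}, assume that the residuals of the candidate solutions stay above a fixed fraction of $\delta$. This fails along the full Tikhonov path whenever $F$ has dense range, which is the situation that the Muckenhoupt conditions were designed for. Several rules are compared numerically on nonlinear problems in \cite{Hub}. We are not aware of a convergence theorem for nonlinear Tikhonov regularization under a Muckenhoupt-type condition.

The aim of this article is to provide such a theory. The simple-L functional is well suited to this purpose because it is an increment of the derivative of the Tikhonov value function. That function is concave even if the minimization problem is not convex, and concavity can take the place of spectral theory. We obtain the following results, all for global minimizers.

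\begin{itemize}
\item Under a two-sided variational source condition and a nonlinear Muckenhoupt condition, a heuristic rule attains the error bound of the best a priori choice up to a constant (Theorem~\ref{th:main}, Corollary~\ref{cor}). No differentiability, convexity or additional regularity condition is used. The geometric grid must be coarse enough in terms of the constants in the assumptions. One fixed grid works for all constants, at the cost of a logarithmic factor.
\item Under a two-sided range condition, the classical condition $\MC_2$ suffices (Theorem~\ref{th:range}). If the range condition holds only in a weakly local form, the rule needs some upper bound for the penalty of $\xd$, and $\delta$ must be small.
\item The tangential cone condition cannot replace the range condition, for any heuristic method (Proposition~\ref{prop:veto}).
\item For Gaussian noise whose covariance is comparable to the identity, and polynomially ill-posed problems with a global two-sided stability estimate, no range condition is needed (Theorem~\ref{th:gauss}).
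\end{itemize}

\subsection{Nonlinear Tikhonov regularization}

Let $(U,d)$ be a metric space, $Y$ a normed space, $F:U\to Y$, and $R:U\to[0,\infty)$. We assume that for each $\alpha>0$ the functional
\begin{equation}\label{tik}
x\mapsto \|F(x)-\yd\|^2+\alpha R(x)
\end{equation}
has a global minimizer, and $\xad$ denotes any such minimizer. We write
\[
f(x)=F(x)-y,\qquad \eta(\alpha)=R(\xad)-R(\xd).
\]
Adding the minimality inequalities for two parameters shows that $\eta$ is nonincreasing, however the minimizers are selected.

Fix a constant $\gamma\ge1$ and an error functional $E:U\to[0,\infty)$ with
\[
d(x,\xd)^2\le E(x),\qquad E(\xd)=0 .
\]
For $\beta>0$ let $b(\beta)\in[0,\infty]$ be the smallest number such that, for all $x\in U$,
\begin{equation}\label{vsc}
\frac{E(x)}{\gamma}-b(\beta)-\frac{\|f(x)\|^2}{\beta}
\le R(x)-R(\xd)\le
\gamma E(x)+b(\beta)+\frac{\|f(x)\|^2}{\beta}.
\end{equation}
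The function $b$ is nondecreasing and plays the role of the squared approximation error. The left inequality is a variational source condition \cite{HKPS,Gr}. It yields the standard bound $C(b(\beta)+\delta^2/\beta)$ for $E(\xad)$ when $\alpha$ is a small fixed multiple of $\beta$. We also need the right inequality.

Suppose, for example, that
\begin{equation}\label{phi}
\gamma^{-1}E(x)-\varphi(\|f(x)\|)\le R(x)-R(\xd)\le\gamma E(x)+\varphi(\|f(x)\|)
\end{equation}
with a concave increasing function $\varphi$ and $\varphi(0)=0$. Since $\varphi(t)\le\varphi(\delta)\max\{1,t/\delta\}$, we have
\begin{equation}\label{bphi}
b(\beta)+\delta^2/\beta\le2\varphi(\delta)\qquad\text{for }\beta=\delta^2/\varphi(\delta).
\end{equation}

By the \emph{Hilbert case} we mean the setting of \cite{EKN}: $U$ is a subset of a real Hilbert space $X$, $Y$ is a real Hilbert space, and
\[
R(x)=\|x-x^0\|^2,\qquad E(x)=d(x,\xd)^2=\|x-\xd\|^2,\qquad\gamma=2 .
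\]
Here $R(x)-R(\xd)-E(x)=2\scp{\xd-x^0,x-\xd}$, so that
\begin{equation}\label{bhilb}
b(\beta)\le\sup_{x\in U}\Big\{2|\scp{\xd-x^0,x-\xd}|-\tfrac12\|x-\xd\|^2-\|f(x)\|^2/\beta\Big\}.
\end{equation}
As in \cite{Fl}, no smoothness of $\xd$ is needed for $b$ to tend to zero.

\begin{lemma}\label{lem:b}
In the Hilbert case, let $F$ be weakly sequentially closed and let $\xd$ be the only solution of \eqref{main}. Then $b(\beta)\to0$ as $\beta\to0$.
\end{lemma}
\begin{proof}
Otherwise the expression in \eqref{bhilb} stays above a positive constant along sequences $\beta_n\to0$ and $x_n\in U$. Then $(x_n)$ is bounded and $F(x_n)\to y$. Hence $x_n\rightharpoonup\xd$, and the only positive term in \eqref{bhilb} tends to zero, a contradiction.
\end{proof}

\subsection{The simple-L functional and the growth rule}

Take a grid $\alpha_0>\alpha_1>\dots\to0$ and put $x_j=x_{\alpha_j}^\delta$. The discrete simple-L functional of \cite{KR} is
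\[
\psi_j=R(x_{j+1})-R(x_j)\ge0 .
\]
Minimizing it is not safe in the present generality. For a sparsity penalty, for instance, $x_j=0$ for all large parameters, and $\psi_j$ vanishes there. Instead, we start at the smallest parameter and move down the steep branch of the L-curve for as long as $\psi_j$ behaves like propagated noise.

\begin{definition}\label{def:rule}
Let $1\le m\le\infty$ be a terminal index. The simple-L growth rule selects the smallest index $k^*\ge0$ such that
\begin{equation}\label{test}
\psi_{j+1}\ge2\big(\psi_j+d(x_j,x_{j+1})^2\big)\qquad\text{for all }k^*\le j\le m-2 .
\end{equation}
\end{definition}

The rule uses only penalty values and distances between consecutive solutions. The comparison of distances with a growing bound is borrowed from Lepski's method \cite{Le}, but here the bound is read off the L-curve. A related idea is the choice among local minimizers of the quasi-optimality function in \cite{RaHa}.

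\section{Convergence theory for Tikhonov regularization}

The analysis rests on comparing $\eta$ with a function $W$ that represents the squared stability error. For $M\ge1$ and $\theta\in(0,1)$, let $n$ be the smallest integer with $2^n\ge25M^2$, and put
\[
q=q(M,\theta)=\theta^n/M^2 .
\]
An index $k$ is called \emph{admissible} if $\alpha_{j+1}\le q\alpha_j$ for all $j\ge k$.

\begin{theorem}\label{th:abs}
Let $k<m$ be admissible and $\Phi>0$. Let $W:(0,\infty)\to[0,\infty)$ be nonincreasing and not identically zero, with
\begin{equation}\label{Wcond}
W(\theta\alpha)\ge2W(\alpha)\quad(\alpha\le\alpha_k),\qquad W(\alpha_{k+1}/M)\le\Phi .
\end{equation}
Assume that, for $\alpha=\alpha_j$ and $k\le j\le m$,
\begin{align}
\eta(\alpha)&\ge M^{-1}W(M\alpha)-M\Phi,\label{low}\\
\max\{\eta(\alpha),d(\xad,\xd)^2\}&\le M\big(W(\alpha/M)+\Phi\big).\label{up}
\end{align}
Then $k^*$ exists, and
\[
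d(x_{k^*},\xd)^2\le32M\Phi,\qquad d(x_j,\xd)^2\le\psi_j+2M\Phi\quad(k\le j<m).
\]
\end{theorem}

\begin{proof}
Write $W_j=W(\alpha_j/M)$. For $k\le j<m$, admissibility and \eqref{Wcond} give
\[
W(M\alpha_{j+1})\ge W(\theta^n\alpha_j/M)\ge25M^2W_j .
\]
With \eqref{low} and \eqref{up} we obtain
\begin{equation}\label{psib}
24MW_j-2M\Phi\le\psi_j\le MW_{j+1}+2M\Phi .
\end{equation}
The left inequality, \eqref{up} and $\psi_j\ge0$ prove the second assertion.

By \eqref{Wcond}, $W_j\to\infty$. Thus there is a largest index $l\le m$ with $W_l\le\Phi$, and $l\ge k+1$. If $l\le j\le m-2$, then $W_{j+1}>\Phi$. Hence \eqref{psib} and \eqref{up} yield
\[
\psi_{j+1}\ge22MW_{j+1},\qquad \psi_j\le3MW_{j+1},\qquad d(x_j,x_{j+1})^2\le8MW_{j+1}.
\]
The inequality in \eqref{test} therefore holds for these $j$, and $k^*\le l$.

Both $x_{l-1}$ and $x_l$ have squared error at most $2M\Phi$, which settles the case $k^*\ge l-1$. If $k^*\le l-2$, then \eqref{test} and \eqref{psib} give
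\[
d(x_j,x_{j+1})^2\le2^{-(l-1-j)}\psi_{l-1}\le2^{-(l-1-j)}\,3M\Phi\qquad(k^*\le j\le l-2).
\]
Summing the square roots, we find
\[
d(x_{k^*},\xd)\le\big(\sqrt2+\sqrt3(1+\sqrt2)\big)\sqrt{M\Phi}\le\sqrt{32M\Phi}.\qedhere
\]
\end{proof}

The proof uses no information about $x_j$ for $j<k$ other than the observed inequalities \eqref{test}. This is why no regularity condition on $\xd$ will be needed.

\subsection{Upper and lower bounds for the penalty}

To verify \eqref{low} and \eqref{up}, we use the value function
\[
V(\alpha)=\min_{x\in U}\big\{\|F(x)-\yd\|^2+\alpha(R(x)-R(\xd))\big\}.
\]
Inserting $\xad$ gives the well-known inequality (cf.\ \cite{IJT})
\begin{equation}\label{super}
V(\alpha')\le V(\alpha)+(\alpha'-\alpha)\eta(\alpha)\qquad(\alpha,\alpha'>0).
\end{equation}
The next lemma converts bounds for $V$ into bounds for $\eta$. It is a variant of the monotone density argument \cite{BGT}. The constants in its hypothesis enter as dilations of the argument, so the possibly large constant part of $V$ cancels.

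\begin{lemma}\label{lem:sand}
Let $J$ be concave and nondecreasing on $(0,\infty)$, with right derivative $W$. Let $\Lambda\ge1$, $\Phi\ge0$ and $\alpha>0$. Suppose that
\[
V(\alpha)\le J(\Lambda\alpha)+\alpha\Phi,\qquad
V(\alpha')\ge J(\alpha'/\Lambda)-\alpha'\Phi\quad\text{for }\alpha'\in\{\alpha/2,\,2\Lambda^2\alpha\}.
\]
Then
\[
\frac{W(2\Lambda\alpha)}{2\Lambda}-3\Phi\le\eta(\alpha)\le2\Lambda W\Big(\frac{\alpha}{2\Lambda}\Big)+3\Phi .
\]
\end{lemma}
\begin{proof}
Put $t=2\Lambda^2\ge2$. By \eqref{super} and the concavity of $J$,
\[
(t-1)\alpha\,\eta(\alpha)\ge J(2\Lambda\alpha)-J(\Lambda\alpha)-(t+1)\alpha\Phi
\ge\Lambda\alpha W(2\Lambda\alpha)-3(t-1)\alpha\Phi .
\]
This gives the lower bound. Likewise,
\[
\frac\alpha2\,\eta(\alpha)\le J(\Lambda\alpha)-J\Big(\frac\alpha{2\Lambda}\Big)+\frac32\alpha\Phi
\le\Lambda\alpha W\Big(\frac\alpha{2\Lambda}\Big)+\frac32\alpha\Phi.\qedhere
\]
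\end{proof}

To isolate the effect of the noise, we center the penalty at $\xd$ and define
\begin{equation}\label{K}
K(\alpha)=\inf_{x\in U}\big\{\|f(x)-e\|^2+\alpha E(x)\big\}.
\end{equation}
This is a nonlinear $K$-functional of the noise. It is concave and nondecreasing, with values in $[0,\delta^2]$. For a linear operator in the Hilbert case with $U=X$, the derivative $K'(\alpha)$ is exactly the squared stability error.

\begin{definition}\label{def:nmc}
The noise satisfies the nonlinear Muckenhoupt condition $\NMC(\Lambda,\theta)$, where $\Lambda\ge1$ and $0<\theta<1$, if there is a nonconstant, concave, nondecreasing function $J:(0,\infty)\to[0,\delta^2]$ such that
\begin{equation}\label{KJ}
J(\alpha/\Lambda)\le K(\alpha)\le J(\Lambda\alpha)\qquad(\alpha>0),
\end{equation}
and its right derivative $W$ satisfies $W(\theta\alpha)\ge2W(\alpha)$ for $\alpha\le\alpha_0$.
\end{definition}

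For $J=K$, the condition says that the stability error keeps growing at some power rate as $\alpha\to0$. Allowing a comparison function makes it easier to verify. From now on we use the notation
\begin{equation}\label{Mdef}
M=8\gamma^2\Lambda^2,\qquad\Phi_k=b(M\alpha_k)+\frac{\delta^2}{\alpha_{k+1}} .
\end{equation}

\begin{proposition}\label{prop:bounds}
Let $J:(0,\infty)\to[0,\delta^2]$ be concave and nondecreasing, with right derivative $W$. Assume the left inequality in \eqref{KJ} for all $\alpha>0$, and the right one for all $\alpha\ge\la$, where $\la\ge0$. Let $\Phi=M\Phi_k<\infty$. Then $W(\alpha_{k+1}/M)\le\Phi$, and \eqref{low} and \eqref{up} hold for all positive $\alpha\in[\la,\alpha_k]$.
\end{proposition}

\begin{proof}
By concavity, $W(\alpha)\le J(\alpha)/\alpha\le\delta^2/\alpha$, which proves the first claim.

Put $\beta=M\alpha_k$ and $b=b(\beta)$. Let $\alpha\le\beta/4$ and $x=\xad$. Comparison with $\xd$ and the left inequality in \eqref{vsc} give
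\[
\|f(x)-e\|^2\le\delta^2-\alpha\eta(\alpha)\le\delta^2+\alpha b+\tfrac14\|f(x)\|^2 .
\]
Since $\|f(x)\|^2\le2\|f(x)-e\|^2+2\delta^2$, it follows that $\|f(x)\|^2\le8\delta^2+\beta b$. Therefore
\[
b+\|f(x)\|^2/\beta\le2b+8\delta^2/\beta\le\Phi .
\]
Using \eqref{vsc} again, we obtain
\begin{equation}\label{EV}
E(\xad)\le\gamma(\eta(\alpha)+\Phi),\qquad V(\alpha)\ge K(\alpha/\gamma)-\alpha\Phi .
\end{equation}

In \eqref{K} it suffices to consider points with $\|f(x)-e\|\le\delta$, because $\xd$ gives the value $\delta^2$. Such points satisfy $b+\|f(x)\|^2/\beta\le b+4\delta^2/\beta\le\Phi$. The right inequality in \eqref{vsc} thus yields
\[
V(\alpha)\le K(\gamma\alpha)+\alpha\Phi .
\]

For $\la\le\alpha\le\alpha_k$ we have $2(\gamma\Lambda)^2\alpha\le\beta/4$. Hence Lemma~\ref{lem:sand} applies with $\gamma\Lambda$ in place of $\Lambda$. Its conclusion, the first inequality in \eqref{EV} and the monotonicity of $W$ give \eqref{low} and \eqref{up}.
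\end{proof}

\subsection{Convergence of the growth rule}

Theorem~\ref{th:abs} and Proposition~\ref{prop:bounds}, with $\la=0$, now give the main result.

\begin{theorem}\label{th:main}
Let the noise satisfy $\NMC(\Lambda,\theta)$, and let $M$ and $\Phi_k$ be given by \eqref{vsc} and \eqref{Mdef}. Then, for every admissible index $k<m$ with $\Phi_k<\infty$,
\begin{equation}\label{mainest}
d(x_{k^*},\xd)^2\le32M^2\Big(b(M\alpha_k)+\frac{\delta^2}{\alpha_{k+1}}\Big).
\end{equation}
Moreover, the simple-L functional is an error estimator in the sense that
\begin{equation}\label{estim}
d(x_j,\xd)^2\le\psi_j+2M^2\Phi_k\qquad(k\le j<m).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $m=\infty$, let $b(\beta)\to0$ as $\beta\to0$, and let the noise satisfy $\NMC(\Lambda,\theta)$ with constants independent of $\delta$.
\begin{enumerate}
\item[(i)] If $\alpha_j=\alpha_0r^j$ with $r\le q(M,\theta)$, then
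\[
d(x_{k^*},\xd)^2\le\frac{32M^3}{r^2}\inf_{0<\beta\le\alpha_0}\Big(b(\beta)+\frac{\delta^2}{\beta}\Big).
\]
In particular, $x_{k^*}\to\xd$ as $\delta\to0$. Under \eqref{phi}, $d(x_{k^*},\xd)^2=O(\varphi(\delta))$.
\item[(ii)] If $\alpha_j=1/(j+1)!$, then $x_{k^*}\to\xd$ for all values of $\gamma,\Lambda,\theta$. Under \eqref{phi}, $d(x_{k^*},\xd)^2=O(\varphi(\delta)\log^2(1/\delta))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Given $\beta\le\alpha_0$, let $k$ be the first index with $M\alpha_k\le\beta$. Then $k\ge1$ and $\alpha_{k-1}>\beta/M$.

In case (i), $k$ is admissible and $\alpha_{k+1}>r^2\beta/M$. In case (ii), $k$ is admissible when $\beta$ is small, $k=O(\log(1/\beta))$, and $\alpha_{k+1}>\beta/(M(k+2)^2)$.

Now apply \eqref{mainest}. For convergence take $\beta=\delta$. For the rates use \eqref{bphi}, noting that $c\delta^2\le\delta^2/\varphi(\delta)\le C\delta$ for small $\delta$.
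\end{proof}

\begin{remark}\rm
Suppose that an index $j<m$ minimizes the simple-L functional, as in \cite{KR}. Under the assumptions of Theorem~\ref{th:main},
\[
d(x_j,\xd)^2\le5M^2\Phi_k+2M^2b(M\alpha_j).
\]
For $j\ge k$ this follows from \eqref{estim} and $\psi_j\le\psi_k\le3M^2\Phi_k$. For $j<k$, apply Proposition~\ref{prop:bounds} with $j$ in place of $k$. Thus the original rule can miss the bound \eqref{mainest} only by choosing too large a parameter. The test \eqref{test} removes this possibility.
\end{remark}

\subsection{The classical Muckenhoupt condition}

Let $Y$ be a Hilbert space and let $T:H\to Y$ be a compact linear operator on a Hilbert space $H$. Denote its singular system by $(\sigma_i,u_i,v_i)$, with $Tu_i=\sigma_iv_i$, and put $\lambda_i=\sigma_i^2$. The condition $\MC_2$ of \cite{Ki,KR} reads
\begin{equation}\label{MC2}
\sum_{\lambda_i\ge\alpha}\frac{\alpha}{\lambda_i}\scp{e,v_i}^2\le C_2\sum_{\lambda_i\le\alpha}\frac{\lambda_i}{\alpha}\scp{e,v_i}^2\qquad(0<\alpha\le\alpha_0).
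\end{equation}
We link $F$ to $T$ by the following conditions, with a constant $\Lambda\ge1$.
\begin{itemize}
\item[(R1)] For each $x\in U$ there is $h\in H$ with $f(x)=Th$ and $\|h\|^2\le\Lambda E(x)$.
\item[(R2)] For each $\varrho>0$ there is $\varepsilon>0$ with the following property. If $\|h\|\le\varrho$ and $\|Th\|\le\varepsilon$, then $f(x)=Th$ for some $x\in U$ with $E(x)\le\Lambda\|h\|^2$.
\end{itemize}
This is a derivative-free form of range invariance (cf.\ \cite{Ka}). The constant $\Lambda$ need not be close to one, and the rule does not use $T$. We say that (R2) holds \emph{globally} if its conclusion holds for all $h$.

\begin{theorem}\label{th:range}
Assume {\rm(R1)} and {\rm(R2)}. Let $e$ satisfy \eqref{MC2} and $T^*e\ne0$, and put $\theta=2^{-4(1+C_2)}$.
\begin{enumerate}
\item[(i)] If {\rm(R2)} holds globally, then $e$ satisfies $\NMC(\Lambda,\theta)$.
\item[(ii)] In general, fix any $\bar R>R(\xd)$ and let $m$ be the largest index with $R(x_m)\le\bar R$. There is $\delta_0>0$, independent of $e$, with the following property. If $\delta\le\delta_0$ and $k$ is an admissible index with $2M^2\Phi_k\le\bar R-R(\xd)$, then $k<m<\infty$, and \eqref{mainest} and \eqref{estim} hold.
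\end{enumerate}
Consequently, if $b(\beta)\to0$ and $C_2$ is fixed, the convergence statements and rates of Corollary~\ref{cor} hold in both cases.
\end{theorem}

\begin{proof}
Let
\[
J(\alpha)=\min_h\{\|Th-e\|^2+\alpha\|h\|^2\},
\]
and let $h_\alpha$ be the minimizer. Then $\|Th_\alpha\|\le\delta$ and
\[
W(\alpha)=J'(\alpha)=\|h_\alpha\|^2=\sum_i\frac{\lambda_i}{(\lambda_i+\alpha)^2}\scp{e,v_i}^2>0 .
\]
We argue as in \cite{KR}. Put $Q=\alpha^{-2}\sum_{\lambda_i\le\alpha}\lambda_i\scp{e,v_i}^2$. By \eqref{MC2}, $W(\alpha)\le(1+C_2)Q$ for $\alpha\le\alpha_0$, whereas
\[
-\alpha W'(\alpha)=2\sum_i\frac{\alpha\lambda_i}{(\lambda_i+\alpha)^3}\scp{e,v_i}^2\ge\frac Q4 .
\]
Integration gives $W(\theta\alpha)\ge2W(\alpha)$ for $\alpha\le\alpha_0$.

Condition (R1) implies $K(\alpha)\ge J(\alpha/\Lambda)$. Whenever the conclusion of (R2) holds for $h_{\Lambda\alpha}$, we also have $K(\alpha)\le J(\Lambda\alpha)$. This proves (i).

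For (ii), put $\varrho^2=2M^3\bar R$ and let $\delta_0$ be the corresponding $\varepsilon$ in (R2). The function $W$ decreases continuously from $\infty$ to $0$, so there is $\la>0$ with $W(\la)=\varrho^2$. For $\alpha\ge\la$, condition (R2) applies to $h_{\Lambda\alpha}$. Thus Proposition~\ref{prop:bounds} is available, with $\Phi=M\Phi_k$ and $2M\Phi\le\bar R-R(\xd)$.

Since $W(\alpha_{k+1})\le\Phi<\varrho^2$, we have $\la<\alpha_{k+1}$. By \eqref{up}, $\eta(\alpha_{k+1})\le2M\Phi$, and hence $m\ge k+1$. Next, $\alpha^2W(\alpha)$ is nondecreasing, so \eqref{low} gives
\[
\eta(\la)\ge M^{-3}\varrho^2-M\Phi>\bar R .
\]
Therefore $\alpha_m>\la$. All indices $k\le j\le m$ are covered by Proposition~\ref{prop:bounds}, and Theorem~\ref{th:abs} applies.

Finally, the indices chosen in the proof of Corollary~\ref{cor} satisfy $\Phi_k\to0$ as $\delta\to0$, so they eventually meet the restriction in (ii).
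\end{proof}

\begin{remark}\rm
For $F=T$ in the Hilbert case with $U=X$, $x^0=0$ and $\xd\perp N(T)$, estimate \eqref{bhilb} becomes
\[
b(\beta)\le2\sum_i\frac{\beta/2}{\lambda_i+\beta/2}\scp{\xd,u_i}^2 .
\]
Up to the factors $2$, this is the square of the bound $B$ in \cite{KR}. If $\xd$ lies in the range of $(T^*T)^\mu$ with $0<\mu\le\frac12$, Corollary~\ref{cor}(i) gives the optimal rate $\delta^{2\mu/(2\mu+1)}$. The regularity condition under which this rate is proved in \cite{KR} for $\mu<\frac12$ is not needed. Our bound, like theirs, saturates at $\mu=\frac12$.
\end{remark}

One might expect that $\MC_2$ for $F'(\xd)$ also suffices under the tangential cone condition \cite{HNS},
\begin{equation}\label{tcc}
\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\tau\|F(\tilde x)-F(x)\| .
\end{equation}
It does not, however small $\tau$ is.

\begin{proposition}\label{prop:veto}
For every $\tau>0$ there is an injective, weakly continuous $C^\infty$ operator $F:\ell^2\to\ell^2$ that satisfies \eqref{tcc} on the whole space and for which no map $\mathcal A:\ell^2\to\ell^2$ has the following property. For every $\xd$ with $\|\xd\|\le1$ and every $C_2$,
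\[
\mathcal A(F(\xd)+e)\to\xd
\]
as $e\to0$ through nonzero vectors that satisfy \eqref{MC2} for $F'(\xd)$ with $\alpha_0=1$.
\end{proposition}

\begin{proof}
Let $(u_i)$ be the standard basis and $Tu_i=u_i/i$. For a small $c\in(0,1)$ put
\[
r_n=\frac{c}{\sqrt n}\sum_{i>n}\frac{u_i}{i},\qquad\text{so that }\|r_n\|\le\frac cn .
\]
Choose smooth functions $\chi_n:\ell^2\to[0,1]$ supported in the disjoint balls of radius $1/(4n)$ around $Tu_n$. We may require $\chi_n=1$ near $Tu_n$ and $\|\chi_n'\|\le Cn$. The map $g(z)=\sum_n\chi_n(z)r_n$ has a Lipschitz constant $\kappa\le Cc$. Take $c$ so small that $\kappa<1$ and $2\kappa/(1-\kappa)\le\tau$, and define
\[
F(x)=Tx+g(Tx).
\]
If $\chi_n(Tx)\ne0$, then $|\scp{x,u_n}-1|\le\frac14$. The sum is therefore locally finite in $x$, and $F$ is smooth. It is weakly continuous because $T$ is compact. We have
\[
\|F(\tilde x)-F(x)\|\ge(1-\kappa)\|T(\tilde x-x)\|,
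\]
while the left side of \eqref{tcc} is at most $2\kappa\|T(\tilde x-x)\|$. Thus $F$ is injective and satisfies \eqref{tcc}. Moreover, $F(0)=0$ and $F'(0)=F'(u_n)=T$.

We claim that $e_n=F(u_n)=u_n/n+r_n$ satisfies \eqref{MC2} uniformly in $n$. Write $N=\alpha^{-1/2}\ge1$. If $N<n$, the left side of \eqref{MC2} vanishes. If $N\ge n$, it is at most $2\alpha N/n$, and the sum on the right is at least
\[
\frac{c^2}{\alpha n}\sum_{i>N}i^{-4}\ge\frac{c^2\alpha N}{24n}.
\]
So $C_2=48/c^2$ works. The same calculation shows that $w=\sum_iu_i/i$ satisfies \eqref{MC2} with $C_2=24$. All coefficients are nonnegative. Hence $e_n+tw$ satisfies \eqref{MC2} with $C_2=96/c^2$ for every $t>0$.

Suppose that $\mathcal A$ has the stated property. Applying it to $\xd=u_n$, we find $0<t_n\le1/n$ with
\[
\|\mathcal A(e_n+t_nw)-u_n\|\le\tfrac12 .
\]
Thus $\|\mathcal A(e_n+t_nw)\|\ge\frac12$. But $e_n+t_nw\to0$ is permissible noise for $\xd=0$, a contradiction.
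\end{proof}

\subsection{Extension to Gaussian noise}

The noise in Proposition~\ref{prop:veto} is adapted to the nonlinearity. We now show that Gaussian noise does not cause this difficulty.

Consider the Hilbert case with $U=X$ and separable spaces. Let $T:X\to Y$ be injective and compact, with
\[
\sigma_i\asymp i^{-s},\qquad s>\tfrac12,\qquad p=\frac1{2s}.
\]
Assume the stability estimate
\begin{equation}\label{stab}
L^{-1}\|T(x-\tilde x)\|\le\|F(x)-F(\tilde x)\|\le L\|T(x-\tilde x)\|\qquad(x,\tilde x\in X).
\end{equation}
It is satisfied by the operator in Proposition~\ref{prop:veto}. For the use of stability estimates and Gaussian process bounds in penalized least squares, see \cite{NGW}.

The data are $\yd=y+\delta\,\Sigma^{1/2}\xi$. Here $\xi$ is Gaussian white noise on $Y$, the covariance satisfies $L^{-2}I\le\Sigma\le L^2I$, and $\delta$ now denotes the noise amplitude. As usual, the squared residual in \eqref{tik} is replaced by $\|F(x)\|^2-2\scp{\yd,F(x)}$. Up to an additive term independent of $x$, the functional is then
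\[
\mathcal T_\alpha(x)=\|f(x)\|^2-2\delta Z(x)+\alpha(R(x)-R(\xd)),\qquad Z(x)=\langle\xi,\Sigma^{1/2}f(x)\rangle .
\]

We use three standard facts about Gaussian processes.
\begin{itemize}
\item[(G1)] If two Gaussian processes have the same mean function, and the increments of the first have no larger variance than those of the second, then the first has no larger expected supremum \cite{Vi}.
\item[(G2)] The maximum of a finite centered Gaussian family with variances at most $v$ lies more than $t$ below its mean with probability at most $e^{-t^2/(2v)}$ \cite{LT}.
\item[(G3)] If a set has probability at least $\frac12$ under white noise, its enlargement by the ball of radius $t$ in $Y$ has inner probability at least $1-e^{-t^2/2}$ \cite{LT}.
\end{itemize}

\begin{lemma}\label{lem:gauss}
There are constants $c,C>0$, depending only on $T$ and $L$, with the following property. For $0<\beta\le1$, with probability at least $1-C\exp(-c\beta^{-p})$, we have for all $\alpha\le\beta/4$
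\begin{align}
\sup_x\big\{2\delta Z(x)-\tfrac14\|f(x)\|^2-\tfrac14\alpha E(x)\big\}&\le C\delta^2\alpha^{-p},\label{Gup}\\
\sup_x\big\{2\delta Z(x)-2\|f(x)\|^2-2\alpha E(x)\big\}&\ge c\,\delta^2\alpha^{-p}.\label{Glow}
\end{align}
\end{lemma}

\begin{proof}
The variance of $Z(x)-Z(\tilde x)$ lies between $L^{-4}$ and $L^4$ times $\|T(x-\tilde x)\|^2$. Balls of $X$ have entropy $O(\varepsilon^{-1/s})$ in the metric $\|T\cdot\|$, and $s>\frac12$. By Dudley's theorem \cite{LT}, $Z$ has a version that is weakly continuous on bounded sets. We use this version, so that suprema can be taken over a countable dense set.

Fix $\alpha>0$, write $h=x-\xd$, and put $P(x)=\frac18(\|f(x)\|^2+\alpha\|h\|^2)$. By \eqref{stab} and (G1),
\begin{align}
\mathbb E\sup_x\{2\delta Z(x)-P(x)\}
&\le\mathbb E\sup_h\Big\{2\delta L^2\scp{\xi,Th}-\tfrac18\big(L^{-2}\|Th\|^2+\alpha\|h\|^2\big)\Big\}\notag\\
&=8\delta^2L^4\sum_i\frac{\lambda_i}{L^{-2}\lambda_i+\alpha}\le C\delta^2\alpha^{-p}.\label{Esup}
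\end{align}
The supremum is nonnegative, so it is at most $2C\delta^2\alpha^{-p}$ with probability at least $\frac12$. Shifting $\xi$ by a vector of norm at most $t$ changes $2\delta Z(x)$ by at most
\[
2\delta Lt\|f(x)\|\le P(x)+8\delta^2L^2t^2 .
\]
Hence (G3) with $t^2=\alpha^{-p}$ proves \eqref{Gup} for this $\alpha$, with failure probability at most $\exp(-\alpha^{-p}/2)$.

For the lower bound, let $\alpha\le1$, $n=\lceil\alpha^{-p}\rceil$ and $a>0$. Consider the $2^n$ points
\[
x=\xd+a\sum_{n<i\le2n}\pm u_i .
\]
At each of them, $2\|f(x)\|^2+2\alpha E(x)$ and the variance of $Z(x)$ are at most $C'a^2n^{1-2s}$. By (G1), the expected maximum of $Z$ over these points is at least
\[
L^{-2}a\sqrt{2/\pi}\sum_{n<i\le2n}\sigma_i\ge c'an^{1-s}.
\]
By (G2), the maximum exceeds $\frac12c'an^{1-s}$ with probability at least $1-e^{-cn}$. On this event, the supremum in \eqref{Glow} is at least
\[
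c'\delta an^{1-s}-C'a^2n^{1-2s}=\frac{c'^2}{4C'}\delta^2n\qquad\text{for }a=\frac{c'\delta n^s}{2C'} .
\]

Finally, sum the failure probabilities over the dyadic numbers $\alpha\le\beta$. Both suprema are monotone in $\alpha$, so the bounds extend to all $\alpha\le\beta/4$ after the constants are changed.
\end{proof}

Almost surely, the supremum in \eqref{Esup} is finite for every $\alpha>0$. Thus $\mathcal T_\alpha$ is coercive. It is also weakly lower semicontinuous on bounded sets, so minimizers exist.

\begin{theorem}\label{th:gauss}
Under the assumptions of this subsection, there are constants $M,C,c$, depending only on $T$ and $L$, such that the following holds. Let $m=\infty$, and let $k$ be admissible for $q(M,\frac12)$ with $M\alpha_k\le1$. Then, with probability at least $1-C\exp(-c\alpha_k^{-p})$,
\[
\|x_{k^*}-\xd\|^2\le C\big(b(M\alpha_k)+\delta^2\alpha_{k+1}^{-1-p}\big).
\]
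In particular, take a geometric grid with ratio at most $q(M,\frac12)$. Then $x_{k^*}\to\xd$ in probability as $\delta\to0$, for every $\xd$. If $\xd-x^0$ lies in the range of $(T^*T)^\mu$ with $0<\mu\le\frac12$, then
\[
\|x_{k^*}-\xd\|\le C_1\,\delta^{\frac{2\mu}{2\mu+1+p}}
\]
with probability tending to one, where $C_1$ does not depend on $\delta$.
\end{theorem}

\begin{proof}
Put $\beta=M\alpha_k$ and $b=b(\beta)$, where $M$ will be fixed below. We work on the event of Lemma~\ref{lem:gauss}. For $\alpha\le\beta/4$, inequalities \eqref{vsc} and \eqref{Gup} give
\[
\tfrac14\alpha E(x)-C\delta^2\alpha^{-p}-\alpha b\le\mathcal T_\alpha(x)\le2\|f(x)\|^2+2\alpha E(x)-2\delta Z(x)+\alpha b .
\]
The function $V(\alpha)=\min\mathcal T_\alpha$ satisfies \eqref{super} and $V\le0$. With \eqref{Glow} we obtain
\begin{gather*}
-C\delta^2\alpha^{-p}-\alpha b\le V(\alpha)\le-c\,\delta^2\alpha^{-p}+\alpha b,\\
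E(\xad)\le4C\delta^2\alpha^{-1-p}+4b .
\end{gather*}
Thus Lemma~\ref{lem:sand} applies with
\[
J(\alpha)=-\delta^2\alpha^{-p},\qquad W(\alpha)=p\,\delta^2\alpha^{-1-p},\qquad\Lambda^p=\max\{1,C,1/c\}.
\]
Choose $M=\max\{8\Lambda^2,4C/p\}$ and $\Phi=b+W(\alpha_{k+1}/M)$. Then \eqref{low} and \eqref{up} hold for all $\alpha\le\alpha_k$, and \eqref{Wcond} holds with $\theta=\frac12$. Theorem~\ref{th:abs} proves the first assertion.

By \eqref{bhilb} and \eqref{stab},
\begin{equation}\label{bstab}
b(\beta)\le\sum_i\frac{\scp{\xd-x^0,u_i}^2}{\frac12+\lambda_i/(L^2\beta)} .
\end{equation}
The right side tends to zero with $\beta$, and it is $O(\beta^{2\mu})$ under the source condition. Taking $\alpha_k\asymp\delta^{1/(1+p)}$ and $\alpha_k\asymp\delta^{2/(2\mu+1+p)}$, respectively, gives the remaining claims.
\end{proof}

The last rate is the minimax rate for the linear problem with operator $T$ and known noise level \cite{Ca}.

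\section{Examples}

\subsection{A nonsmooth inverse source problem}

Let $\Omega\subset\mathbb R^N$ be a bounded domain, and let $g:\mathbb R\to\mathbb R$ be nondecreasing with Lipschitz constant $\kappa$. On $X=Y=L^2(\Omega)$ define $F(x)=u$ by
\[
-\Delta u+g(u)=x,\qquad u\in H_0^1(\Omega).
\]
For $g(u)=\max\{u,0\}$, this operator is not G\^ateaux differentiable \cite{CN}. Its range is dense.

Put $T=(-\Delta)^{-1}$ and $L=1+\kappa\|T\|$. For any $x,\tilde x$ we have
\[
F(x)-F(\tilde x)=S(x-\tilde x),\qquad S=(-\Delta+a)^{-1},
\]
where $a$ is a difference quotient of $g$, so that $0\le a\le\kappa$ and $\|S\|\le\|T\|$. The identities
\[
S=T(I-aS)=(I-Sa)T,\qquad T=(I+Ta)S
\]
give (R1) with $\Lambda=L^2$, as well as \eqref{stab}. Given $h$, put
\[
u=y+Th,\qquad x=\xd+h+g(u)-g(y).
\]
Then $F(x)=u$ and $\|x-\xd\|\le L\|h\|$, so (R2) holds globally.

By Theorem~\ref{th:range}(i), the growth rule converges for every $\xd$, on either grid of Corollary~\ref{cor}, if the nonzero noise satisfies $\MC_2$ for $T$ with a fixed constant. By \eqref{bstab}, on the geometric grid it attains the rate $\delta^{2\mu/(2\mu+1)}$ under the source condition with $\mu\le\frac12$. For $N\le3$, Theorem~\ref{th:gauss} also applies, with $s=2/N$.

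\subsection{Identification of a potential}

Let $\Omega\subset\mathbb R^N$, $N\le3$, be smooth and bounded. Let $F(x)=u$ solve $-\Delta u+xu=f_0$ with fixed smooth $f_0$ and fixed smooth Dirichlet data. Assume that $0\le\xd\in L^\infty$ and that $y=F(\xd)\ge y_0>0$. For a constant $B>\|y\|_\infty$, let $U$ consist of all $x\in L^2(\Omega)$ with
\[
\int_\Omega xv^2\ge-\frac12\int_\Omega|\nabla v|^2\quad(v\in H_0^1),\qquad\|F(x)\|_\infty\le B .
\]
By the compact embedding $H^1\subset L^4$, the set $U$ is weakly sequentially closed, and $F:U\to L^2$ is weakly sequentially continuous. The solution is unique because $y>0$. Hence Lemma~\ref{lem:b} applies.

With $T=(-\Delta+\xd)^{-1}$ we have
\[
f(x)=-T\big((x-\xd)F(x)\big),
\]
which gives (R1). For (R2), put $u=y+Th$ and $x=\xd-h/u$. If $h$ stays bounded and $\|Th\|\to0$, then $h\rightharpoonup0$, and $Th\to0$ uniformly by elliptic regularity. Thus $h/u\rightharpoonup0$ in $L^2$. The functions $v^2$ with $\|\nabla v\|\le1$ form a relatively compact subset of $L^2$. Therefore, eventually,
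\[
x\in U,\qquad F(x)=u,\qquad\|x-\xd\|\le2\|h\|/y_0 .
\]
So Theorem~\ref{th:range}(ii) applies with $\Lambda=\max\{1,B^2,4/y_0^2\}$. Nothing requires $\xd$ to be close to the initial guess $x^0$.

\subsection{A nonconvex penalty}

Let $0<\nu\le1$, $U=\ell^\nu$, $Y=\ell^2$, and $F(x)=(\sigma_i x_{(i)})_i$ with positive $\sigma_i\downarrow0$, where $x_{(i)}$ denotes the $i$th coordinate. Take
\[
R(x)=\sum_i|x_{(i)}|^\nu,\qquad d(x,\tilde x)^2=R(x-\tilde x),\qquad E(x)=R(x-\xd),\qquad\gamma=1 .
\]
The triangle inequality gives, for every $n$,
\[
E(x)-2n\sigma_n^{-\nu}\|f(x)\|^\nu-2\sum_{i>n}|\xd_{(i)}|^\nu\le R(x)-R(\xd)\le E(x).
\]
Hence $b(\beta)\to0$ for every $\xd\in\ell^\nu$.

Write $e=(e_i)_i$ and $z_i=e_i/\sigma_i$. The infimum in \eqref{K} decouples, and its $i$th term is
\[
\min_{0\le t\le1}\{e_i^2(1-t)^2+\alpha|z_i|^\nu t^\nu\}.
\]
Using $(1-t)^2\ge\max\{1-2t,0\}$ and $t^\nu\ge t$, we see that this term lies between $\min\{e_i^2,\frac12\alpha|z_i|^\nu\}$ and $\min\{e_i^2,\alpha|z_i|^\nu\}$. Therefore \eqref{KJ} holds with $\Lambda=2$ and
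\[
J(\alpha)=\sum_i\min\{e_i^2,\alpha|z_i|^\nu\},\qquad W(\alpha)=\sum_{i:\ \alpha|z_i|^\nu<e_i^2}|z_i|^\nu .
\]

Suppose that $\sigma_i=i^{-s}$ and $|e_i|=c\,i^{-r}$, with $\frac12<r<s+1/\nu$. Then $W(\alpha)\asymp c^\nu n^{1+(s-r)\nu}$, where $n$ is the number of indices with $i^{r(2-\nu)+s\nu}<c^{2-\nu}/\alpha$. So $\NMC(2,\theta)$ holds with $\theta$ independent of $c$, and Corollary~\ref{cor} gives convergence in $\ell^\nu$.

\section{Conclusion}

The error-estimating property of the simple-L functional follows from the concavity of the value function and does not depend on linearity or convexity. Under the two-sided source condition \eqref{vsc} and the noise condition $\NMC$, it leads to a heuristic rule with the error bound known from a priori parameter choice. The classical Muckenhoupt condition suffices under the range conditions (R1) and (R2), but not under the tangential cone condition alone. For the Gaussian noise considered here, the stability estimate \eqref{stab} is enough.

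The results concern global minimizers, and we have not treated total variation penalties. The bound on the grid ratio comes from rough estimates and is probably very pessimistic. We have not tested the rule numerically.

\begin{thebibliography}{99}

\bibitem{Ba} A.~B. Bakushinskii, \emph{Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion}, USSR Comput. Math. Math. Phys., 24 (1984), pp.~181--182.

\bibitem{BaRe} F.~Bauer and M.~Rei{\ss}, \emph{Regularization independent of the noise level: an analysis of quasi-optimality}, Inverse Problems, 24 (2008), 055009.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{Ca} L.~Cavalier, \emph{Nonparametric statistical inverse problems}, Inverse Problems, 24 (2008), 034004.

\bibitem{CN} C.~Clason and V.~H. Nhu, \emph{Bouligand--Landweber iteration for a non-smooth ill-posed problem}, Numer. Math., 142 (2019), pp.~789--832.

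\bibitem{EKN} H.~W. Engl, K.~Kunisch, and A.~Neubauer, \emph{Convergence rates for Tikhonov regularisation of non-linear ill-posed problems}, Inverse Problems, 5 (1989), pp.~523--540.

\bibitem{Fl} J.~Flemming, \emph{Existence of variational source conditions for nonlinear inverse problems in Banach spaces}, J. Inverse Ill-Posed Probl., 26 (2018), pp.~277--286.

\bibitem{Gr} M.~Grasmair, \emph{Generalized Bregman distances and convergence rates for non-convex regularization methods}, Inverse Problems, 26 (2010), 115014.

\bibitem{HNS} M.~Hanke, A.~Neubauer, and O.~Scherzer, \emph{A convergence analysis of the Landweber iteration for nonlinear ill-posed problems}, Numer. Math., 72 (1995), pp.~21--37.

\bibitem{HaLe} P.~C. Hansen and D.~P. O'Leary, \emph{The use of the L-curve in the regularization of discrete ill-posed problems}, SIAM J. Sci. Comput., 14 (1993), pp.~1487--1503.

\bibitem{HKPS} B.~Hofmann, B.~Kaltenbacher, C.~P\"oschl, and O.~Scherzer, \emph{A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators}, Inverse Problems, 23 (2007), pp.~987--1010.

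\bibitem{Hub} S.~Hubmer, E.~Sherina, S.~Kindermann, and K.~Raik, \emph{A numerical comparison of some heuristic stopping rules for nonlinear Landweber iteration}, Electron. Trans. Numer. Anal., 57 (2022), pp.~216--241.

\bibitem{IJT} K.~Ito, B.~Jin, and T.~Takeuchi, \emph{A regularization parameter for nonsmooth Tikhonov regularization}, SIAM J. Sci. Comput., 33 (2011), pp.~1415--1438.

\bibitem{Jin} Q.~Jin, \emph{Hanke--Raus heuristic rule for variational regularization in Banach spaces}, Inverse Problems, 32 (2016), 085008.

\bibitem{Ka} B.~Kaltenbacher, \emph{Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton-type methods via range invariance}, IMA J. Numer. Anal., 44 (2024).

\bibitem{Ki} S.~Kindermann, \emph{Convergence analysis of minimization-based noise level-free parameter choice rules for linear ill-posed problems}, Electron. Trans. Numer. Anal., 38 (2011), pp.~233--257.

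\bibitem{KiNe} S.~Kindermann and A.~Neubauer, \emph{On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization}, Inverse Probl. Imaging, 2 (2008), pp.~291--299.

\bibitem{KR} S.~Kindermann and K.~Raik, \emph{A simplified L-curve method as error estimator}, Electron. Trans. Numer. Anal., 53 (2020), pp.~217--238; arXiv:1908.10140.

\bibitem{KR2} S.~Kindermann and K.~Raik, \emph{Convergence of heuristic parameter choice rules for convex Tikhonov regularization}, SIAM J. Numer. Anal., 58 (2020), pp.~1773--1800.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Le} O.~V. Lepskii, \emph{On a problem of adaptive estimation in Gaussian white noise}, Theory Probab. Appl., 35 (1990), pp.~454--466.

\bibitem{Liu} H.~Liu, R.~Real, X.~Lu, X.~Jia, and Q.~Jin, \emph{Heuristic discrepancy principle for variational regularization of inverse problems}, Inverse Problems, 36 (2020), 075013.

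\bibitem{NGW} R.~Nickl, S.~van de Geer, and S.~Wang, \emph{Convergence rates for penalized least squares estimators in PDE constrained regression problems}, SIAM/ASA J. Uncertain. Quantif., 8 (2020), pp.~374--413.

\bibitem{RaHa} T.~Raus and U.~H\"amarik, \emph{Heuristic parameter choice in Tikhonov method from minimizers of the quasi-optimality function}, arXiv:1708.02149, 2017.

\bibitem{SiSh} A.~Singh and H.~Sharma, \emph{A noise-level-free parameter-choice rule for iterated Lavrentiev regularization of nonlinear potential monotone ill-posed problems}, arXiv:2610.26966, 2026.

\bibitem{Vi} R.~A. Vitale, \emph{Some comparisons for Gaussian processes}, Proc. Amer. Math. Soc., 128 (2000), pp.~3043--3046.

\bibitem{ZhJi} Z.~Zhang and Q.~Jin, \emph{Heuristic rule for non-stationary iterated Tikhonov regularization in Banach spaces}, Inverse Problems, 34 (2018), 115002.

\end{thebibliography}
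\end{document}
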